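# Using Nonlinear Kernel Density Estimates to Investigate Multimodality in Several Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The critical window width test rests on the fact that a univariate normal kernel estimate never gains modes as the window width $h$ increases. In dimension $d\ge2$ this is false. We construct a nonlinear extension of the normal kernel estimate for which it is true, in every dimension and for every set of $n$ distinct observations. Among smoothing methods with a second-order bias expansion of the usual kind, the requirement that no mode be created determines the underlying differential equation.

The estimate is strongly uniformly consistent when $h\to0$ and $n^{1/d}h/\log n\to\infty$, for uniformly continuous densities with a finite moment of some positive order. Its critical width gives a consistent test for the number of modes, under smoothness and non-degeneracy conditions and either a condition on the support or a lower limit on the height of the modes counted. We also obtain a sharp bound on the prominence of the modes that ordinary normal smoothing can create.

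*Keywords*: DENSITY ESTIMATE; MODE; CRITICAL WINDOW WIDTH; MULTIVARIATE DATA; NONLINEAR HEAT EQUATION; SCALE SPACE

## 1. INTRODUCTION

Silverman (1981) proved that the number of modes of a univariate normal kernel estimate cannot increase with the window width. This property underlies his test for multimodality, studied further by Silverman (1983), Mammen *et al.* (1992) and Hall and York (2001). It fails in the plane. Normal smoothing can create modes (Lifshitz and Pizer, 1990), and an estimate based on $n$ points can have more than $n$ of them (Carreira-Perpiñán and Williams, 2003). Bozorgnia (2026) meets the same difficulty in diffusion models.

The usual response has been to ask for something else, for example that existing extrema should not be enhanced (Lindeberg, 1994), or to test log-concavity instead (Hazelton, 2011). Morphological filters (Jackway and Deriche, 1996) and pruning by persistence (Chazal *et al.*, 2013) do remove maxima monotonically in any dimension. However, they simplify a function obtained by other means, and on the line they do not reduce to normal smoothing.

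We show that Silverman's theorem on modes holds in every dimension if the smoothing is applied, at each point, only in the direction of largest second derivative. Peaks then fall while the passes between them rise. The resulting equation has been studied for other purposes by Blanc *et al.* (2020) and Alfaro and Birindelli (2020), and is one of the $G$-heat equations of Peng (2019). Its effect on modes, and the consistent density estimate obtained by starting it from the raw data, appear to be new.

Section 2 constructs the estimate and Section 3 proves the monotonicity. Sections 4 and 5 treat the consistency of the estimate and of the test. Section 6 applies the argument to ordinary kernel estimates.

## 2. THE DENSITY ESTIMATE

Write $\lambda(A)$ for the largest eigenvalue of a symmetric matrix $A$, $D$ and $D^2$ for the spatial gradient and Hessian, and $\|\cdot\|$ for the supremum norm. Let $\mathcal C$ be the class of non-negative continuous functions on $\mathbb R^d$ that vanish at infinity.

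Consider all random vectors $Y=\int_0^1v_s\,dB_s$, where $B$ is a real Brownian motion and $v$ is a progressively measurable process of unit vectors in $\mathbb R^d$. They satisfy $EY=0$ and $E|Y|^2=1$, and each moment of $|Y|$ is bounded uniformly in $v$. Define

$$S_t\psi(x)=\sup_Y E\,\psi(x+t^{1/2}Y).\tag{1}$$

The operator $S_t$ is order preserving, subadditive and positively homogeneous. It commutes with the addition of affine functions and does not increase uniform distances. If $\psi\in\mathcal C$, then $S_t\psi$ is norm continuous in $t$ and vanishes at infinity uniformly for bounded $t$.

Let $\psi$ be the sum of a bounded uniformly continuous function and an affine function. We use two standard results of stochastic control (Fleming and Soner, 2006, Chapters IV and V). First, $S_{s+t}\psi=S_sS_t\psi$. Second, $u(x,t)=S_t\psi(x)$ is a viscosity solution of

$$\partial_tu=\tfrac12\lambda(D^2u).\tag{2}$$

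In particular, if $\Theta$ is smooth and $u-\Theta$ has a local maximum at a point with $t>0$, then at that point

$$\partial_t\Theta\le\tfrac12\lambda(D^2\Theta).\tag{3}$$

The first result gives, for every fixed unit vector $v$,

$$u(x,t+s)\ge E\,u(x+vB_s,t).\tag{4}$$

Average $u(x+x',t+t')$ against a smooth density concentrated on small $x'$ and small positive $t'$. The result $\bar u$ is smooth, is uniformly as close to $u$ as we please, and still satisfies (4). Letting $s\downarrow0$ shows that

$$\partial_t\bar u\ge\tfrac12\lambda(D^2\bar u).\tag{5}$$

Now put

$$\varphi_t(x)=(2\pi t)^{-1/2}\exp(-|x|^2/2t),$$

the $d$-dimensional normal kernel with the *univariate* normalizing constant. Since $D^2\varphi_t=(t^{-2}xx^T-t^{-1}I)\varphi_t$, this function solves (2); compare Alfaro and Birindelli (2020). Itô's formula gives $S_s\varphi_t\le\varphi_{s+t}$, and a constant $v$ parallel to $x$ gives equality.

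For a finite set $P$ let

$$G_t=\sum_{p\in P}\varphi_t(\cdot-p),\qquad M_t=\max_{p\in P}\varphi_t(\cdot-p).$$

Then $S_sG_t\le G_{s+t}$ and $S_sM_t\ge M_{s+t}$. Hence, as $s\downarrow0$, $S_{t-s}G_s$ decreases and $S_{t-s}M_s$ increases. Since $\|G_s-M_s\|\to0$, they converge uniformly to a common limit $U_t\in\mathcal C$, and

$$M_t\le U_t\le G_t,\qquad S_sU_t=U_{s+t}.\tag{6}$$

We write $U_t^P$ and $G_t^P$ when the set needs to be shown. For distinct observations $X_1,\dots,X_n$, take $P=\{X_1,\dots,X_n\}$ and define the estimate

$$\tilde f(x;h)=n^{-1}\{U_{h^2}(x)/\kappa\}^d.\tag{7}$$

Here $\kappa$ is a positive constant, depending only on $d$, which is defined in (12) below. When $d=1$, every $Y$ is standard normal, $U_t=G_t$ and $\kappa=1$, so (7) is the usual normal kernel estimate. When $d\ge2$ it need not integrate exactly to one.

## 3. THE CRITICAL WINDOW WIDTH

Modes will be counted in a way that needs no derivatives. For $\psi\in\mathcal C$, let $\operatorname{col}_\psi(x,y)$ be the supremum, over paths from $x$ to $y$, of the minimum of $\psi$ on the path. Call $x$ and $y$ *separated* if

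$$\operatorname{col}_\psi(x,y)<\min\{\psi(x),\psi(y)\}.$$

For $c\ge0$, the *number of modes above $c$*, written $N_c(\psi)$, is the supremum of the sizes of sets of pairwise separated points at which $\psi>c$. The number of modes is $N_0(\psi)$.

Distinct strict local maxima are separated. Conversely, suppose $x_1,\dots,x_k$ are pairwise separated. For small $\eta$, the components of $\{\psi>\psi(x_i)-\eta\}$ containing the respective $x_i$ are bounded and disjoint, and maximizing $\psi$ over each gives $k$ distinct local maxima. Thus $N_c$ is the usual count when the local maxima are strict, and a flat summit counts once. Since $|\operatorname{col}_\psi-\operatorname{col}_{\psi'}|\le\|\psi-\psi'\|$, the count is lower semicontinuous under uniform convergence.

Fix $c\ge0$ and $k\ge1$, and put

$$h_{\rm crit}=\inf[h>0:\ N_c\{\tilde f(\cdot;h)\}\le k].\tag{8}$$

When $c=0$ this does not involve $\kappa$.

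**Theorem 1.** *Let $d\ge1$ and $c\ge0$. For every $\psi\in\mathcal C$, $N_c(S_t\psi)$ is non-increasing and right continuous in $t$. For any distinct $X_1,\dots,X_n$ in $\mathbb R^d$, $N_c\{\tilde f(\cdot;h)\}$ is non-increasing and right continuous in $h$. The total number of modes of $\tilde f(\cdot;h)$ is $n$ for all small $h$ and one for all large $h$.*

**Corollary.** *The width $h_{\rm crit}$ is finite, and the widths $h>0$ at which $N_c\{\tilde f(\cdot;h)\}>k$ are exactly those below $h_{\rm crit}$.*

The proof rests on two lemmas, the first of which takes the place of total positivity. On the line, following level sets back in time is a classical device (Matano, 1982). In higher dimensions, inequalities like (5) occur as barriers for curves moving by curvature (Ambrosio and Soner, 1996).

**Lemma 1.** *Let $u$ be continuous on $\mathbb R^d\times[t_0,t_1]$ and vanish at infinity. Let $a>0$ and $\Omega=\{(x,t):u(x,t)>a\}$.*

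(i) *If $u$ has property (3), or solves the ordinary heat equation, then every component of $\Omega$ meets $\{t=t_0\}$.*

(ii) *Suppose $u$ is a uniform limit of smooth functions satisfying (5). If $(x,t_1)$ and $(y,t_1)$ lie in one component of $\Omega$, then $x$ and $y$ lie in one component of $\{u(\cdot,t_1)>a\}$.*

*Proof.* (i) A component is bounded and relatively open, and $u=a$ on its relative boundary. Suppose it misses $\{t=t_0\}$. For small $\varepsilon>0$, the function $u-\varepsilon/(t_1-t)$ attains its maximum over the component at a point with $t_0<t<t_1$. Either hypothesis then gives $\varepsilon/(t_1-t)^2\le0$, which is false.

(ii) Assume $x\ne y$, and join the two points by a path on which $u\ge a+4\eta$ for some $\eta>0$. Take a smooth $\bar u$ satisfying (5) with $\|\bar u-u\|\le\eta$. By Sard's theorem $\bar u$, as a function of space and time, has a regular value $b\in(a+2\eta,a+3\eta)$. The set $W=\{\bar u\ge b\}$ is a compact subset of $\Omega$ containing the path.

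Let $K_s$ be the component of $(x,t_1)$ in $W\cap\{t\ge s\}$, and let $\sigma$ be the supremum of those $s\in[t_0,t_1]$ for which $(y,t_1)\in K_s$. A decreasing intersection of compact connected sets is connected, so $(y,t_1)\in K_\sigma$. It suffices to show that $\sigma=t_1$.

Suppose $\sigma<t_1$, and put $K^0=K_\sigma\cap\{t=\sigma,\ \bar u=b\}$. We claim that at each point of $K^0$ either $D\bar u\ne0$ or $\partial_t\bar u>0$. Otherwise, since $b$ is regular, some point of $K^0$ has $D\bar u=0$ and $\partial_t\bar u<0$. By (5), $D^2\bar u$ is negative definite there. Taylor's theorem shows that the point is isolated in $W\cap\{t\ge\sigma\}$, whereas $K_\sigma$ is connected and has more than one point. This proves the claim.

By compactness there is an $L$ such that $\partial_t\bar u+L|D\bar u|^2$ exceeds a positive constant on a neighbourhood of $K^0$. For $0<\delta<t_1-\sigma$, apply to $K_\sigma$ the continuous map

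$$(z,t)\mapsto(z+L\tau D\bar u(z,t),\ t+\tau),\qquad \tau=\max(\sigma+\delta-t,0).$$

It changes $\bar u$ by $\tau(\partial_t\bar u+L|D\bar u|^2)+O(\tau^2)$, uniformly on $K_\sigma$. For small $\delta$ this change is non-negative in the neighbourhood of $K^0$. At the other points that are moved, compactness shows that $\bar u-b$ exceeds a positive constant independent of small $\delta$. The image is therefore a connected subset of $W\cap\{t\ge\sigma+\delta\}$ containing $(x,t_1)$ and $(y,t_1)$. This contradicts the definition of $\sigma$. ∎

**Lemma 2.** *The function $U_t$ is non-decreasing along the segment from any point to its nearest point in the convex hull $H$ of $P$.*

*Proof.* Let $z$ and $z^*$ lie on the segment, with $z^*$ nearer to $H$, and let $*$ denote reflection in their perpendicular bisector. All of $P$ lies on the side of $z^*$, so $G_s(w^*)\ge G_s(w)$ for $w$ on the side of $z$. Given a process $z+\int v\,dB$, reflect it until it first meets the bisector and leave it unchanged afterwards. This is a process of the same kind started from $z^*$, and its terminal value of $G_s$ is at least as large. Hence $S_{t-s}G_s(z^*)\ge S_{t-s}G_s(z)$, and we let $s\downarrow0$. ∎

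*Proof of Theorem 1.* Let $u=S_t\psi$ and $t_0<t_1$. Suppose $x_1,\dots,x_k$ are pairwise separated for $u(\cdot,t_1)$, with heights above $c$. Choose $a_i$ with $c<a_i<u(x_i,t_1)$ so that

$$\operatorname{col}_{u(\cdot,t_1)}(x_i,x_j)<\min(a_i,a_j)\qquad(i\ne j).$$

By Lemma 1(i), $(x_i,t_1)$ is joined within $\{u>a_i\}$ to some $(y_i,t_0)$. If $y_i$ and $y_j$ were not separated for $u(\cdot,t_0)$, then $(x_i,t_1)$ and $(x_j,t_1)$ would lie in one component of $\{u>\min(a_i,a_j)\}$. Lemma 1(ii) would then contradict the choice of the $a_i$. Hence $N_c(S_{t_0}\psi)\ge k$, which proves monotonicity.

Right continuity follows from monotonicity and lower semicontinuity. Both properties pass to $\tilde f$ by (6) and (7).

The only local maxima of $M_s$ are the data points. Thus $N_0(S_{t-s}M_s)\le n$, and $N_0(U_t)\le n$ by lower semicontinuity. For small $t$ the bounds in (6) show that the data points are pairwise separated.

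Finally let $a=\frac12\min_HU_1>0$. By Lemma 2, $\{U_1>a'\}$ is connected for $0<a'\le a$. By both parts of Lemma 1, $\{U_t>a'\}$ is connected or empty for every $t>1$. For large $t$ we have $U_t\le n(2\pi t)^{-1/2}\le a$, so no two points are separated. ∎

If the data lie on a line, a constant $v$ along it shows that $U_t=G_t$ on that line. By Lemma 2 the critical widths with $c=0$ are then exactly Silverman's.

The choice of equation (2) is forced. Convolution with a probability kernel of mean zero and covariance $h^2\Sigma$, where $\operatorname{tr}\Sigma=1$, has leading bias $\frac12h^2F(D^2\psi)$ with $F(A)=\operatorname{tr}(\Sigma A)$. The operator $S_{h^2}$ has the same form of bias with $F=\lambda$. In both cases $F$ is non-decreasing in the matrix order, $F(0)=0$, and $F(A+aI)=F(A)+a$ for all real $a$.

**Theorem 2.** *Let $F$ have these three properties. Suppose that, for each smooth compactly supported $\psi\ge0$, the functions $T_h\psi\in\mathcal C$ satisfy*

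$$\|T_h\psi-\psi-\tfrac12h^2F(D^2\psi)\|=o(h^2)\qquad(h\downarrow0).$$

*If $N_0(T_h\psi)\le N_0(\psi)$ for all such $\psi$ and all $h$, then $F=\lambda$.*

*Proof.* The three properties make $F$ continuous, and it suffices to show that $F(A)=0$ when $\lambda(A)=0$. Certainly $F(A)\le0$. Suppose $F(A)<0$, and choose orthonormal coordinates $(x_1,x')$ in which $A=\operatorname{diag}(0,-Q)$. Increasing $Q$ keeps $F(A)$ negative, so we may take $Q$ positive definite.

Let $\chi$ be smooth, even and non-increasing on $[0,\infty)$, equal to one on $[0,1]$ and to zero beyond $2$. Put

$$\psi(x)=\chi(x_1/4)\,\chi(|x'|)\exp\{-\tfrac12\chi(x_1)\,x'^TQx'\}.$$

This does not decrease as first $x'$ and then $x_1$ is shrunk to zero, so $N_0(\psi)=1$. Near $(\pm3,0)$ it equals one, so $T_h\psi(\pm3,0)=1+o(h^2)$. On the hyperplane $x_1=0$ it attains the value one only at the origin, where $D^2\psi=A$. Hence $T_h\psi\le1-\gamma h^2$ on that hyperplane for some $\gamma>0$ and all small $h$. The points $(\pm3,0)$ are then separated, a contradiction. ∎

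## 4. CONSISTENCY

From now on $X_1,X_2,\dots$ are independent with density $f$. Put $g=f^{1/d}$ and $V_h=\tilde f(\cdot;h)^{1/d}=U_{h^2}/(\kappa n^{1/d})$, and let $\omega$ be the modulus of continuity of $g$. Constants denoted by $C$ may change from line to line.

**Theorem 3.** *Suppose $f$ is uniformly continuous and $E|X_1|^\alpha<\infty$ for some $\alpha>0$. For any deterministic sequence $h=h_n$ with $n^{-1/d}\log n\le h\le1$, almost surely for all large $n$,*

$$\|V_h-g\|\le C\Big[\omega\{2h(\log n)^{1/2}\}+\Big(\frac{\log n}{n^{1/d}h}\Big)^{1/2}\Big],\tag{9}$$

*where $C$ depends only on $f$, $\alpha$ and $d$. If $h\to0$ and $n^{1/d}h/\log n\to\infty$, then $\|\tilde f(\cdot;h)-f\|\to0$ almost surely.*

The power $1/d$ arises because $U_t$ counts observations per unit length. The constant $\kappa$ plays a part like that of the constant of Beardwood *et al.* (1959) for the travelling salesman problem.

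The proof needs a gradient bound, obtained by the method of Ishii and Lions (1990). For the corresponding elliptic equation see Birindelli *et al.* (2018).

**Lemma 3.** *Let $u=S_t\psi$ be as in Section 2 and let $t_0>r^2$. If $|u(x,t)|\le K$ for $|x-z|\le2r$ and $t_0-r^2\le t\le t_0$, then*

$$u(z,t_0)-u(y,t_0)\le150K|y-z|/r\qquad(|y-z|\le r).$$

*Proof.* By translation and scaling take $z=0$ and $K=r=1$. Let $\zeta(\rho)=\rho-\frac23\rho^{3/2}$, take $\bar u$ as in (5) within $\eta$ of $u$, and put

$$\Theta(x,y,t)=\bar u(y,t)+150\,\zeta(|x-y|)+2|x|^2+2(t_0-t)+\eta/(t_0-t).$$

We show that $u(x,t)-\Theta(x,y,t)\le\eta$ for $|x|\le1$, $|x-y|\le1$ and $t_0-1\le t<t_0$. The lemma follows on putting $x=0$ and letting first $\eta\downarrow0$ and then $t\uparrow t_0$.

If the bound fails, $u-\Theta$ attains a maximum greater than $\eta$. Since $u(x,t)-\bar u(y,t)$ is at most $2+\eta$, and at most $\eta$ when $x=y$, the maximum is at an interior point with $\rho=|x-y|>0$. Let $e=(x-y)/\rho$, and let $\perp$ denote the component orthogonal to $e$. Adding $|w|^2$ to the second derivative of $\Theta$ in the spatial direction $(v,w)$ gives

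$$Q(v,w)=w^T(D^2\bar u)w+150J+4|v|^2+|w|^2,$$

where

$$J=\zeta''(\rho)\{(v-w)\cdot e\}^2+\rho^{-1}\zeta'(\rho)|(v-w)^\perp|^2.$$

Because $\Theta$ is minimal in $y$, $Q(0,w)\ge|w|^2$. So $Q(v,\cdot)$ is minimized at $w=Rv$ for a linear map $R$. Apply (3) to the test function $(x',t)\mapsto\Theta\{x',y+R(x'-x),t\}$. This gives a unit vector $v$ with $2\partial_t\Theta\le Q(v,w)$ for every $w$. Since $\partial_t\Theta\ge\partial_t\bar u-2$, (5) yields $J\ge-9/150$ for every unit $w$.

Put $\theta=\frac12\rho^{1/4}$. If $|v\cdot e|\ge\theta$, take $w=v-2(v\cdot e)e$. Otherwise take the unit vector $w$ with $w^\perp$ a positive multiple of $v^\perp$ and with $w\cdot e=\pm\theta$, the sign being opposite to that of $v\cdot e$. In both cases $|(v-w)\cdot e|\ge\theta$ and $|(v-w)^\perp|\le\theta^2$. As $\zeta''=-\frac12\rho^{-1/2}$ and $0\le\zeta'\le1$, we get $J\le-\frac18+\frac1{16}<-9/150$, a contradiction. ∎

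In particular, by (6), $U_t^P$ has Lipschitz constant at most $C|P|/t$, where $|P|$ is the size of $P$.

*Proof of Theorem 3.* For infinite $P$ define $U^P_t$ as the supremum over finite subsets. The construction gives, for $a>0$,

$$U_t^P\le U_t^{P\cup P'}\le U_t^P+G_t^{P'},\qquad U_{a^2t}^{aP}(ax)=a^{-1}U_t^P(x).\tag{10}$$

*Concentration.* For finite $P$, $S_{t-s}G_s^P(x)$ is a supremum of sums $\sum_{p\in P}w_Y(p)$, where

$$0\le w_Y(p)=E\varphi_s\{x+(t-s)^{1/2}Y-p\}\le\varphi_t(0).$$

Taking a nearly optimal $Y$ and then letting $s\downarrow0$, we see that $Z(P)=t^{1/2}U_t^P(x)$ satisfies

$$0\le Z(P)-Z(P\setminus\{p\})\le1,\qquad\sum_{p\in P}\{Z(P)-Z(P\setminus\{p\})\}\le Z(P).$$

Boucheron *et al.* (2000) prove that a non-negative function of independent variables with these two properties satisfies $\log Ee^{\theta(Z-EZ)}\le(e^\theta-\theta-1)EZ$ for all real $\theta$. Hence

$$\log Ee^{\theta(Z-EZ)}\le\theta^2EZ\qquad(|\theta|\le1).\tag{11}$$

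This applies to a sample, and to a sample whose points are retained independently. Since $Z\le|P|$, the Poisson limit of the binomial extends it to finite Poisson processes. Monotone convergence then extends it to a Poisson process $\Pi$ of unit intensity on $\mathbb R^d$.

*The constant $\kappa$.* Let $m(t)=EU_t^\Pi(0)$, so that $0<m(t)\le\int\varphi_t<\infty$. By (4) and stationarity, $m$ is non-decreasing. Put $\theta_t=(\log t)^{1/2}t^{-1/4}\le1$. We show that

$$\kappa=\lim_{t\to\infty}m(t)<\infty,\qquad0\le\kappa-m(t)\le C\theta_t\quad(t\ge2).\tag{12}$$

Let $P=\Pi\cap\{|x|\le t\}$. By (6) and (10),

$$U_{4t}^\Pi(0)\le\|U_t^P\|+G_{4t}^{\Pi\setminus P}(0),$$

and the last term has mean $O(1/t)$. For $|x|\ge2t$ we have $U_t^P(x)\le|P|e^{-t/2}$. In the ball $|x|\le2t$ take a net $\mathcal N$ of mesh $t^{-d}$, with $\log|\mathcal N|\le C\log t$. The Lipschitz bound, followed by Jensen's inequality and (11), gives

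$$m(4t)\le E\max_{\mathcal N}U_t^\Pi+\frac Ct\le(1+\theta_t)m(t)+\frac{\log|\mathcal N|}{\theta_tt^{1/2}}+\frac Ct.$$

Thus $1+m(4t)\le(1+C\theta_t)\{1+m(t)\}$. Since $\sum_{j\ge0}\theta_{4^jt}\le C\theta_t$, iteration proves (12).

*Bias.* Put

$$T=n^{2/d}h^2,\qquad\varepsilon=(\log n)^{1/2}T^{-1/4}\le1,\qquad r=2h(\log n)^{1/2}.$$

By (10), for a Poisson process of intensity $n\gamma^d$ the mean of $U_{h^2}(x)$ is $n^{1/d}\gamma\,m(\gamma^2T)$. This equals $n^{1/d}\{\kappa\gamma+O(\varepsilon)\}$ uniformly for bounded $\gamma$: use (12) if $\gamma^2T\ge2$, and $\gamma\le C\varepsilon$ otherwise.

Fix $x$, and let $g_-$ and $g_+$ be the least and greatest values of $g$ on the closed ball $\mathcal B$ of radius $r$ about $x$. Let $\delta=4(\log n/n)^{1/2}\le4\varepsilon$, and let $n_\pm$ be Poisson variables with means $n(1\pm\delta)$, independent of the data. For large $n$ we have $n_-\le n\le n_+$ except with probability at most $2n^{-4}$.

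The first $n_\pm$ observations form Poisson processes. By thinning one and augmenting the other, we may therefore enclose the part of the sample in $\mathcal B$ between the restrictions to $\mathcal B$ of homogeneous processes of intensities $n(1\pm\delta)g_\pm^d$. The exceptional event contributes $O(1)$ to the means, because $U^P_{h^2}\le|P|/h$ and $h\ge1/n$.

By (10), points outside $\mathcal B$ also contribute $O(1)$. Their contribution is at most $nh^{-1}e^{-r^2/2h^2}\le1$ for the sample, and at most $Cn\int_{|y|>r}\varphi_{h^2}\le C$ in mean for the homogeneous processes. Since $n^{-1/d}\le\varepsilon$, it follows that

$$|EV_h(x)-g(x)|\le\omega(r)+C\varepsilon\quad\text{for all }x.$$

*Uniformity.* Taking $\theta=\pm\varepsilon$ in (11) gives, for every $A>0$,

$$\operatorname{pr}\{|V_h(x)-EV_h(x)|>A\varepsilon\}\le2n^{C-\kappa A}.$$

The Lipschitz constant of $V_h$ is at most $Cn^3$. A net of mesh $n^{-4}$, a large $A$ and the Borel–Cantelli lemma therefore give (9) on the ball $|x|\le n^{1/\alpha}+r$.

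Almost surely $\max_{i\le n}|X_i|\le n^{1/\alpha}$ eventually, and then $V_h\le C\varepsilon$ outside this ball. There also $g_-^dr^d\le C\operatorname{pr}(|X_1|>n^{1/\alpha})\le C/n$, so that $g(x)\le\omega(r)+C\varepsilon$. This proves (9).

For the last assertion apply (9) at $h'=\min(h,1/\log n)$. By (6),

$$\|V_h-g\|\le\|V_{h'}-g\|+\|S_{h^2-h'^2}\,g-g\|\to0.\qquad∎$$

## 5. ASSESSING SIGNIFICANCE

By the Corollary, the event $h_{\rm crit}>h_0$ is the event that $\tilde f(\cdot;h_0)$ has more than $k$ modes above $c$. Its probability under a specified density can thus be simulated with one estimate per replication, as in Silverman's univariate procedure.

For the compound hypothesis we need the behaviour of $h_{\rm crit}$ in large samples. We assume one of the following conditions.

(A) $c>0$; $f$ is twice continuously differentiable where it is positive; and every critical point with $f\ge c$ has $f>c$ and a non-singular Hessian.

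(B) $c=0$; $f^{1/d}=\max(g_0,0)$ with $g_0$ twice continuously differentiable; $\{g_0\ge0\}$ is compact and convex; and every critical point of $g_0$ in this set has $g_0>0$ and a non-singular Hessian.

The height limit in (A) and the support condition in (B) serve to exclude modes due to isolated observations in the tails.

**Theorem 4.** *Let $f$ be as in Theorem 3, with $f^{1/d}$ Lipschitz, and assume (A) or (B). Let $k_0=N_c(f)$ and $\delta_n=n^{-1/(6d)}(\log n)^{1/4}$. There are positive constants $C_0$ and $h_1$ such that, almost surely for all large $n$,*

$$N_c\{\tilde f(\cdot;h)\}=k_0\quad\text{for all }h\in[C_0\delta_n,h_1].$$

*In particular, eventually $h_{\rm crit}\le C_0\delta_n$ if $k_0\le k$, and $h_{\rm crit}\ge h_1$ if $k_0>k$.*

Under these conditions the test that rejects when $h_{\rm crit}>\delta_n\log n$ makes only finitely many errors, almost surely. We do not claim that the rate $\delta_n$ is sharp, and we have not determined the level of the corresponding smoothed bootstrap test.

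*Proof.* Put $b=c^{1/d}$. We prove the following deterministic statement:

$$h_j\to0,\quad\|\psi_j-g\|=o(h_j^2)\quad\Longrightarrow\quad N_b(S_{h_j^2}\psi_j)=k_0\ \text{ for large }j.\tag{13}$$

Under (A) the $\psi_j$ are arbitrary members of $\mathcal C$. Under (B) they are positive multiples of functions $U_t^P$ with $P\subset\{g_0\ge0\}$.

Arguing by contradiction, (13) provides $\varepsilon_0,h_1>0$ such that $N_b(S_{h^2}\psi)=k_0$ for such $\psi$ whenever $0<h\le h_1$ and $\|\psi-g\|\le\varepsilon_0h^2$. At $h'=n^{-1/(3d)}=o(\delta_n)$, (9) gives $\|V_{h'}-g\|\le C\delta_n^2$. Since $V_h=S_{h^2-h'^2}V_{h'}$, the theorem follows.

To prove (13), write $u_j=S_t\psi_j$. Since $u_j(\cdot,h_j^2)\to g$ uniformly, the count is eventually at least $k_0$. If it is larger along a subsequence, there are $k_0+1$ distinct local maxima of height above $b$. Under (B), Lemma 2 lets us choose them in $\{g_0\ge0\}$, because each was obtained by maximizing over a component of a level set.

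Passing to a subsequence, we may assume that these maxima converge. Their limits lie in $\{g\ge b\}$ under (A), and in $\{g_0\ge0\}$ under (B). It suffices to show that the limit $x$ of any such sequence $x_j$ is a mode of $g$ above $b$, and that two sequences with the same limit eventually coincide.

*Step 1: convergence of gradients.* Suppose functions $w_j(y,s)$ of the kind in Lemma 3 converge locally uniformly to a function $w$ that is smooth for $s>0$. Then, for $s_0>0$, the Lipschitz constant of $(w_j-w)(\cdot,s_0)$ on any ball tends to zero.

To see this, subtract from $w_j$ the tangent plane of $w(\cdot,s_0)$ at $z$, and apply Lemma 3 with $K=Cr^2+o(1)$. This bounds the gradient of the difference at almost every $z$ in the ball by $Cr+o(1)/r$, and $r$ is arbitrarily small.

*Step 2: the boundary.* Suppose $g(x)=0$, which can occur only under (B). Then $a=Dg_0(x)\ne0$, and we may assume that $g(x_j)/h_j\to\beta\in[0,\infty]$. At $s=0$ the functions

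$$h_j^{-1}\{u_j(x_j+h_jy,h_j^2s)-g(x_j)\}$$

are $O(1+|y|)$ and converge locally uniformly to $\max(a\cdot y,-\beta)$. By (1) they converge locally uniformly in $(y,s)$ to

$$E\max(a\cdot y+|a|B_s,-\beta).$$

Here a constant $v$ parallel to $a$ is optimal, because the pay-off is convex and $a\cdot Y$ is a Brownian motion stopped no later than time $|a|^2$. The limit is smooth for $s>0$ and has non-zero gradient at $(0,1)$. By Step 1, $x_j$ is not a local maximum for large $j$. Hence $g(x)>0$.

*Step 3: the limit is a critical point.* Put $A=D^2g(x)$ and

$$w_j(y,s)=h_j^{-2}\{u_j(x_j+h_jy,h_j^2s)-g(x_j)-h_jy\cdot Dg(x_j)\}.$$

Then $|w_j(y,0)|\le C(1+|y|^2)$ and $w_j(y,0)\to\frac12y^TAy$ locally uniformly. By (1), $|w_j(y,s)|\le C(1+|y|^2+s)$, and locally uniformly

$$w_j(y,s)\to w(y,s)=\tfrac12y^TAy+\tfrac12\lambda(A)s.$$

Let $\hat w_j=w_j+y\cdot Dg(x_j)/h_j$. Since $\hat w_j(\cdot,1)$ has a local maximum at zero, Step 1 gives $Dg(x_j)=O(h_j)$. So $x$ is a critical point, $g(x)>b$, $A$ is non-singular and $x_j-x=O(h_j)$.

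*Step 4: convergence of time derivatives.* Let $e_j=(w_j-w)(\cdot,\frac12)$. Both $e_j$ and its gradient tend to zero locally uniformly, by Step 1, and are $O(1+|y|^2)$, by Lemma 3. For $\frac12\le r\le1$, (1) gives

$$(w_j-w)(y,\tfrac12+r^2)=\sup_Y\{Ee_j(y+rY)-\tfrac12r^2\beta_Y\},$$

where $\beta_Y=\lambda(A)-EY^TAY\ge0$, with equality for some $Y$.

By the uniform moment bounds, $|Ee_j(y+rY)|$ and the Lipschitz constant of $Ee_j(y+rY)$ in $r$ are at most some $\eta_j\to0$, uniformly in $Y$ and bounded $y$. The supremum may thus be restricted to $\beta_Y\le16\eta_j$, and so has Lipschitz constant at most $17\eta_j$ in $r$. Hence all difference quotients of $w_j(y,\cdot)$ on $[\frac34,\frac32]$ converge to $\frac12\lambda(A)$, uniformly for bounded $y$.

*Step 5: conclusion.* Suppose $\lambda(A)>0$, and fix a large $j$. By Step 4, for $y$ near zero and small $s>0$,

$$\hat w_j(y,1-s)\le\hat w_j(0,1)-\tfrac14\lambda(A)s.$$

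The function $\hat w_j$ is bounded, and $s^{1/2}Y$ lies outside a fixed neighbourhood of zero with probability $O(s^2)$, uniformly in $Y$. Applying $S_s$ at $y=0$ gives $0\le-\frac14\lambda(A)s+O(s^2)$, which is false. So $\lambda(A)<0$, and $x$ is a mode of $g$.

Now (4) and Step 4 give, on any given ball and for large $j$,

$$Ew_j(y+vB_s,1)\le w_j(y,1)+\tfrac14\lambda(A)s\qquad(|v|=1,\ 0<s\le\tfrac12).$$

Smoothing in $y$ and letting $s\downarrow0$ shows that $D^2w_j(\cdot,1)\le\frac12\lambda(A)I$ in the sense of distributions. Thus $u_j(\cdot,h_j^2)$ is eventually strictly concave within any fixed multiple of $h_j$ from $x$. By Step 3, two sequences of maxima tending to $x$ must eventually coincide. ∎

Under (A), the proof of (13) applies equally with $f$ and $c$ in place of $g$ and $b$. One may therefore also start from any preliminary estimate $\check f\in\mathcal C$ with uniform error at most $\varepsilon_n\to0$. The family $S_{h^2}\check f$ has a monotone count by Theorem 1, and its critical width under the null hypothesis is $O(\varepsilon_n^{1/2})$. This can give a faster rate, at the price of a preliminary choice of smoothing.

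## 6. AN APPLICATION

Lemma 1 also shows what remains of Silverman's theorem for the ordinary multivariate kernel estimate. Let $\mu$ be a finite non-zero measure on $\mathbb R^d$, such as the empirical distribution, and let $p_h$ be the density of $\mu*N(0,h^2I)$. For $\rho\ge1$ let $N^\rho(\psi)$ be the supremum of the sizes of sets in which every two points satisfy

$$\min\{\psi(x),\psi(y)\}>\rho\operatorname{col}_\psi(x,y).$$

This counts the modes that stand above the passes between them by a factor of more than $\rho$, and $N^1(p_h)=N_0(p_h)$.

**Theorem 5.** *Let $0<h_0<h_1$ and $r=(h_1/h_0)^{d-1}$. For every such $\mu$ and every $\rho\ge1$,*

$$N^{\rho r}(p_{h_1})\le N^\rho(p_{h_0}).$$

*If $d\ge2$ and $1\le r'<r$, there is a finite measure $\mu$ with $N^1(p_{h_0})=1$ and $N^{r'}(p_{h_1})\ge2$.*

For $d=1$ and $\rho=1$ the inequality is the monotonicity of the number of modes.

*Proof.* Put $t_i=h_i^2$ and $p(x,t)=p_{\sqrt t}(x)$. The function $p$ solves the heat equation. The function

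$$G=(2\pi t)^{(d-1)/2}p=\int\varphi_t(\cdot-y)\,\mu(dy)$$

satisfies (5), because $\lambda$ is sublinear. This last fact also follows from the matrix Harnack inequality of Hamilton (1993).

Let $x_1,\dots,x_k$ be points counted by $N^{\rho r}(p_{h_1})$. Choose $0<a_i<p(x_i,t_1)$ with

$$\min(a_i,a_j)>\rho r\operatorname{col}_{p_{h_1}}(x_i,x_j)\qquad(i\ne j).$$

By Lemma 1(i), $(x_i,t_1)$ is joined within $\{p>a_i\}$ to some $(y_i,t_0)$. Put $a=\min(a_i,a_j)/\rho$, and suppose that $\operatorname{col}_{p_{h_0}}(y_i,y_j)>a$. Then $(x_i,t_1)$ and $(x_j,t_1)$ are joined within

$$\{p>a\}\subset\{G>(2\pi t_0)^{(d-1)/2}a\}.$$

Lemma 1(ii), applied to $G$, gives $r\operatorname{col}_{p_{h_1}}(x_i,x_j)>a$, contrary to the choice of the $a_i$. Hence $\rho\operatorname{col}_{p_{h_0}}(y_i,y_j)\le\min(a_i,a_j)$, and the $y_i$ are counted by $N^\rho(p_{h_0})$.

For sharpness we use a dumb-bell, as did Lifshitz and Pizer (1990). Write $x=(x_1,x')$, let $\ell_1$ and $\ell_2$ be Lebesgue measure on $\{|x_1|\le L\}$ and $\{L<|x_1|\le3L\}$, and take

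$$\mu=h_0^{d-1}\,\ell_1\otimes\delta_0+(h_0^2+L^2)^{(d-1)/2}\,\ell_2\otimes N(0,L^2I),$$

where $\delta_0$ is the unit mass at the origin of $\mathbb R^{d-1}$. Every $p_h$ decreases in $|x'|$. On the axis, $p_{h_0}$ is proportional to the normal smoothing of the indicator of $[-3L,3L]$, so $p_{h_0}$ has one mode.

Every path from $(-2L,0)$ to $(2L,0)$ crosses the hyperplane $x_1=0$, on which $p_{h_1}\le p_{h_1}(0,0)$. As $L\to\infty$, $p_{h_1}(\pm2L,0)/p_{h_1}(0,0)\to r$. Hence $N^{r'}(p_{h_1})\ge2$ for large $L$. ∎
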